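\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{{\rm E}}
\def\RR{\mathbb{R}}
\def\bg{\bar\gamma}

\begin{document}

\title{Worst-Case Underflow in the Leakage Queue:\\
Sharp Exponents for I.I.D.\ Net Charge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leakage queue models an energy store that loses a fraction $\gamma$ of its content in every time slot. We ask how well its underflow probability can be bounded uniformly over i.i.d.\ net charges of finite mean. For infinite capacity and a net charge that is symmetric about a nonnegative mean, Gaussian scaling and the Sparre Andersen theorem both suggest a worst case of order $\sqrt\gamma$. We prove that the worst case is, up to absolute constants, $\gamma^{\beta}$, where
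\[
\beta=\min_{u>1}\frac{\log u}{\log(u^2+(u-1)^2)}=0.4280\ldots
\]
Without symmetry, and at any capacity, we compare the leakage queue with a leak-free store of half the capacity that is flushed with probability $\gamma$ per slot. The leakage queue underflows at most $O(\gamma^{-\kappa})$ times as often as that store underflows or is flushed, where $\kappa=1-2\beta=0.1439\ldots$, and this order is attained. The extremal net charges depend on $\gamma$ and take values on many separated scales. The upper bounds follow from a sharp, logarithmically averaged inequality of Littlewood--Offord type that holds for every real random walk.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An energy store that buffers a renewable source is judged mainly by how often it fails to meet demand. This probability depends on the distribution of supply and demand, which is seldom known in detail when the store is sized. Bounds that hold for whole classes of distributions are therefore valuable. For a store without losses, the theory of random walks provides such bounds. For example, if the net charge is symmetric about zero, an unbounded store that starts empty underflows in slot $n$ with probability at most $n^{-1/2}$, whatever the distribution.

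Real stores lose energy through self-discharge. Raeis, Burchard, and Liebeherr~\cite{RBL} studied this effect in the {\it leakage queue}, where a fraction $\gamma$ of the content disappears in each slot. They distinguished two regimes. In the leakage-dominated regime, they estimate underflow and overflow from a Gaussian approximation of an unconstrained system. In the capacity-dominated regime, they observe a resemblance to a conventional queue and adapt a martingale bound for such queues. Their estimates are weak when the drift away from a boundary is small compared to the fluctuations. At the capacity that separates the regimes, for instance, the Gaussian estimate of the overflow probability is $1/2$ for every $\gamma$.

We determine how far such estimates can be improved by bounds that are uniform in the distribution. There is a natural guess. A leakage queue forgets its past in about $1/\gamma$ slots, so it should do no worse than a conventional queue that is emptied about every $1/\gamma$ slots. For a symmetric net charge, this gives the order $\sqrt\gamma$, which is correct in the zero-mean Gaussian case. We show that the guess fails by a power of $\gamma$, and we find that power. For an i.i.d.\ net charge of finite mean, our results are as follows.
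\begin{itemize}
\item At infinite capacity, the supremum of the underflow probability over net charges that are symmetric about a nonnegative mean has order $\gamma^{\beta}$, with $\beta=0.4280\ldots$. Among those with a unimodal density, it has order $\sqrt\gamma$.
\item At the capacity that separates the regimes, the overflow estimate $1/2$ can be replaced by $O(\gamma^\beta)$ for every nonnegative net charge that is symmetric about its mean. No larger exponent is possible.
\item For every net charge and every capacity, the underflow probability is at most $O(\gamma^{-\kappa})$ times the failure probability of a randomly emptied conventional queue of half the capacity, with $\kappa=0.1439\ldots$. This order is attained in each of the two regimes.
\end{itemize}

The loss is caused by ties. Suppose that a large supply is followed by an equally large demand. Without leakage the two cancel, and smaller fluctuations decide whether the demand is met. With leakage, a small fraction of the large supply is gone, and this shortfall can outweigh all smaller fluctuations. On one scale, the effect costs a constant factor. On $\log(1/\gamma)$ scales, it changes the exponent. Most of our work goes into proving that no distribution can exploit ties better than an explicit one.

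These are worst-case results. The extremal distributions depend on $\gamma$ and have a very large dynamic range, and the absolute constants in our upper bounds are too large for numerical sizing. The bounds do not compete with those of~\cite{RBL} when underflow is exponentially rare.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the models, states the results, and relates underflow to periodic operation. Section~\ref{sec:lower} constructs the extremal net charges. Section~\ref{sec:ties} bounds the frequency of ties, and Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

For conventional queues, the distribution-free theory goes back to Sparre Andersen~\cite{SA} and Spitzer~\cite{Spitzer}. A random walk with symmetric atomless steps stays negative for $n$ steps with probability $\binom{2n}{n}4^{-n}$. I\v{l}kovi\v{c} and Yan~\cite{IY} recently completed the list of optimal bounds in the presence of ties. For exchangeable, sign-invariant, nonzero steps, ties change this probability by at most a constant factor. Our example shows that discounting destroys this robustness.

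A leakage queue of infinite capacity is a reflected autoregressive process. Boxma, Mandjes, and Reed~\cite{BMR} studied such processes with transforms and heavy-traffic limits. The underflow probability is the reciprocal of a mean first passage time of an AR(1) sequence. Work on these passage times has concentrated on their exponential tails~\cite{HKW,VW}, including the limit $\gamma\to0$ for stable innovations~\cite{MS}. Aurzada and Baumgarten~\cite{AB} showed that survival probabilities of exponentially weighted walks depend on the step distribution. Closest to our question are Alsmeyer, Bostan, Raschel, and Simon~\cite{ABRS} and Donnart and Simon~\cite{DS}, who extend the factorizations of Sparre Andersen and Spitzer to AR(1) sequences. As reported in~\cite{MS}, the latter paper finds a mean passage time of order $\gamma^{-1/2}$ for symmetric bi-exponential innovations. We know of no earlier determination of the worst case over a class such as all symmetric distributions. Lemma~\ref{lem:cycle} below is a factorization of the same family, proved by a cyclic argument in the manner of~\cite{Spitzer}. We use it only as a tool.

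The inequalities of Littlewood--Offord--Erd\H{o}s~\cite{Erdos} and Kolmogorov--Rogozin, sharpened in~\cite{Jus}, bound the concentration of a sum with a fixed number of terms. For a fixed number of terms, a tie can have probability $1/2$, and this value would lead to the exponent $1/4$ in place of $\beta$. We need the best constant after averaging over the number of terms. Our proof borrows Esseen's Fourier smoothing~\cite{Esseen} and the region-growing idea from graph partitioning~\cite{LR}.

\section{Queueing Models and Main Results}
\label{sec:model}

\subsection{The leakage queue and the flush queue}

The net charges $\delta(1),\delta(2),\ldots$ (supply minus demand) are i.i.d.\ copies of a random variable $\delta$ with finite mean. For a leakage ratio $0\le\gamma<1$, $\bg=1-\gamma$, and a capacity $0<C\le\infty$, the stored energy obeys
\begin{equation}
B(n)=\min\bigl\{[\bg B(n-1)+\delta(n)]^+,\,C\bigr\}\,.
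\label{eq:rec}
\end{equation}
Slot $n$ has an {\it underflow} if $\bg B(n-1)+\delta(n)<0$, and an {\it overflow} if $\bg B(n-1)+\delta(n)>C$. The case $\gamma=0$ is the conventional queue. Raising the initial charge, the net charges, or the capacity cannot lower any $B(n)$, and so can only remove underflows. We refer to this as monotonicity.

We use two facts from~\cite{RBL}, both for $\gamma>0$. First, $B(n)$ converges in distribution to a steady state that does not depend on $B(0)$. We write $p(\gamma,C)$ and $p_o(\gamma,C)$ for the underflow and overflow probabilities in this state. Second, for finite $C$, the {\it dual system} $C-B(n)$ is a leakage queue with net charge $\gamma C-\delta(n)$, whose underflows are the overflows of the original system. We set
\[
S_n=\sum_{k=1}^n\delta(k),\quad S_n^*=\max_{k\le n}|S_k|,\quad
M_n=\max_{k\le n}|\delta(k)|,\quad D_n=\sum_{k=1}^n\bg^{k-1}\delta(k)\,.
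\]
The limit $B^r=\lim_n D_n$ is the steady state of the unconstrained {\it reference system} of~\cite{RBL}, and $\E[B^r]=\E[\delta]/\gamma$. The queue is {\it leakage-dominated} if $C>\E[B^r]$ and {\it capacity-dominated} if $C<\E[B^r]$.

Start the queue empty. Let $\tau$ be the first slot with an underflow, and let $q_n=q_n(\gamma,C)$ be the probability of an underflow in slot $n$, with $q_0=1$. Underflows form a renewal process, and $q_n$ is nonincreasing by monotonicity. Hence $q_n\to1/\E[\tau]$. For $\gamma>0$ we have
\begin{equation}
p(\gamma,C)=\lim_{n\to\infty}q_n=1/\E[\tau]\,.
\label{eq:renewal}
\end{equation}
Indeed, if $\E[\tau]<\infty$, the steady state is the normalized occupation measure of a renewal cycle. If $\E[\tau]=\infty$, then $p\le\lim q_n=0$, because underflow is an open condition. For $C=\infty$, Eq.~\eqref{eq:rec} gives $\bg B(n-1)+\delta(n)=\max_{0\le j<n}\sum_{k=j+1}^n\bg^{n-k}\delta(k)$. Reversing time, we get
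\begin{equation}
p(\gamma,\infty)=\Pr(D_n<0\text{ for all }n\ge1)\,.
\label{eq:persist}
\end{equation}

The {\it flush queue} is a conventional queue that is emptied at the end of each slot with probability $\gamma$, independently of everything else. On average, it loses the same fraction of its content per slot as the leakage queue. Let $\hat p(\gamma,C)$ be the steady-state probability that a slot of the flush queue has an underflow or a flush. Conditioning on the time since the last flush gives
\begin{equation}
\hat p(\gamma,C)=\gamma\sum_{n\ge0}\bg^n q_n(0,C)\,.
\label{eq:flush}
\end{equation}

\subsection{Two exponents}

Define
\[
\beta=\min_{u>1}\frac{\log u}{\log(u^2+(u-1)^2)}\,,\qquad \kappa=1-2\beta\,.
\]
The ratio tends to $1/2$ as $u\to1$ and as $u\to\infty$. It is below $7/16$ at $u=2$, since $2^{16}<5^7$. Thus the minimum is attained at some $u_*$, and $\kappa>1/8$. Numerically, $u_*\approx2.68$, $\beta=0.4280\ldots$, and $\kappa=0.1439\ldots$. Throughout, $K$ denotes a positive absolute constant, whose value may change from one occurrence to the next.

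\begin{theorem}
\label{thm:sym}
Let $0<\gamma<1$.
\begin{enumerate}
\item If $\delta$ is symmetric about its mean and $\E[\delta]\ge0$, then $p(\gamma,\infty)\le K\gamma^\beta$.
\item There is such a net charge, with finitely many values and positive mean, for which $p(\gamma,C)\ge\gamma^\beta/K$ for all $0<C\le\infty$.
\end{enumerate}
\end{theorem}

For comparison, Eq.~\eqref{eq:spitzer} below shows that $\hat p(\gamma,\infty)\le\sqrt\gamma$ for all these net charges. The gap between the exponents is $1/2-\beta=\kappa/2$. Without symmetry, the gap doubles.

\begin{theorem}
\label{thm:gen}
Let $0<\gamma<1$.
\begin{enumerate}
\item For every i.i.d.\ net charge of finite mean and every $0<C\le\infty$,
\[
p(\gamma,C)\le K\gamma^{-\kappa}\,\hat p(\gamma,C/2)\,.
\]
\item In each of the two regimes, there are a finite capacity $C$ and a net charge with finitely many values and positive mean such that $p(\gamma,C)\ge\gamma^\beta/K$ and $\hat p(\gamma,C/2)\le K\gamma^{1-\beta}$. The same holds with $C=\infty$.
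\end{enumerate}
\end{theorem}

Since $(1-\beta)-\kappa=\beta$, the second part shows that the first is sharp up to the constant. Theorem~\ref{thm:sym} also has a version for finite capacity.

\begin{corollary}
\label{cor:finite}
Let $0<\gamma<1$, let $\delta$ be symmetric about its mean, and let $0<\E[B^r]\le C<\infty$. Then
\[
p(\gamma,C)\bigl(1-2\Pr(B^r>C)\bigr)\le K\gamma^\beta\,,\qquad
p_o(\gamma,C)\bigl(1-2\Pr(B^r<0)\bigr)\le K\gamma^\beta\,.
\]
For every $\gamma$, there is such a net charge with $\delta\ge0$ for which $p_o(\gamma,\E[B^r])\ge\gamma^\beta/K$.
\end{corollary}

The exponents enter the proofs through the function
\begin{equation}
\Phi(r)=-\frac1{2\pi}\int_0^{2\pi}\log(1-r\cos\theta)\,d\theta
=\log\frac{2}{1+\sqrt{1-r^2}}\,,\qquad 0\le r<1\,.
\label{eq:Phi}
\end{equation}
If we write $1/(1-r)=u^2+(u-1)^2$ with $u\ge1$, then $1+\sqrt{1-r^2}=2u^2(1-r)$, and so $\Phi(r)=\log\frac1{1-r}-2\log u$. Using also $\sqrt{1-r^2}\ge1-r^2$, we obtain
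\begin{equation}
\Phi(r)\le\min\Bigl\{\kappa\log\frac1{1-r}\,,\ r^2,\ \log2\Bigr\}\,.
\label{eq:Phi-bound}
\end{equation}
The first of these bounds is an equality when $u=u_*$.

\subsection{Periodic operation}

Extend $\delta(1),\ldots,\delta(n)$ periodically to all integers. Let $c_n=c_n(\gamma,C)$ be the probability that Eq.~\eqref{eq:rec}, with this input, has an $n$-periodic solution with an underflow.

\begin{lemma}
\label{lem:cycle}
For $0<\gamma<1$ and $0<C\le\infty$,
\[
p(\gamma,C)=\exp\Bigl(-\sum_{n\ge1}\frac{1-c_n(\gamma,C)}n\Bigr)\,,\qquad
\hat p(\gamma,C)=\exp\Bigl(-\sum_{n\ge1}\bg^n\,\frac{1-c_n(0,C)}n\Bigr)\,.
\]
\end{lemma}

\begin{proof}
Fix any leakage ratio in $[0,1)$. The distance between two solutions with the same input never increases. If it is positive, it strictly decreases when one of them underflows. Hence a periodic solution with an underflow is the only periodic solution.

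Let $f_k=\Pr(\tau=k)$. A periodic solution with an underflow has a unique pair of consecutive underflow slots $i\le0<i+k$, and $1\le k\le n$. A given pair occurs exactly when the queue that is empty at time $i$ has its first underflow in slot $i+k$ and also underflows in slot $i+n$. Since $\delta(i+1),\ldots,\delta(i+n)$ are i.i.d., this has probability $f_kq_{n-k}$. There are $k$ choices of $i$, so $c_n=\sum_{k=1}^nkf_kq_{n-k}$.

With $F(z)=\sum f_kz^k$ and $Q(z)=\sum q_nz^n=1/(1-F(z))$, this reads $\sum c_nz^n=zF'Q=zQ'/Q$. Therefore
\[
(1-z)Q(z)=\exp\Bigl(-\sum_{n\ge1}\frac{1-c_n}{n}\,z^n\Bigr)\,,\qquad 0\le z<1\,.
\]
The first claim follows from Eq.~\eqref{eq:renewal} as $z\to1$. The second follows from Eq.~\eqref{eq:flush} by taking $z=\bg$ for the conventional queue.
\end{proof}

The next lemma shows that, over short periods, leakage matters only when the net charges nearly cancel.

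\begin{lemma}
\label{lem:balance}
We have $c_n(0,\infty)=\Pr(S_n<0)$ and $c_n(\gamma,\infty)\le\Pr(S_n<3\gamma nS_n^*)$. If $\gamma n\le1/2$, then for all $0<C\le\infty$,
\[
c_n(\gamma,C)\le c_n(0,C/2)+\Pr\bigl(|S_n|<3\gamma nS_n^*\bigr)\,.
\]
\end{lemma}

\begin{proof}
Let $b$ be a periodic solution with an underflow. Suppose first that it has no overflow, as is always the case for $C=\infty$. Summing Eq.~\eqref{eq:rec} over a period gives $S_n<\gamma\sum_{k=1}^nb(k)$. Each $b(k)$ is at most the total net charge since the last zero of $b$. This is a sum of fewer than $n$ cyclically consecutive terms, and so is at most $3S_n^*$. Thus $S_n<3\gamma nS_n^*$.

Suppose next that $b$ has an overflow, and $\gamma n\le1/2$. There are slots $i<j\le i+n$ with an overflow at $i$, an underflow at $j$, and neither in between. At most $\gamma nC$ leaks during this time, so $\sum_{k=i+1}^j\delta(k)<-C/2$.

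It remains to show that the conventional queue of capacity $C/2$ has a periodic solution with an underflow if $S_n<0$, or if some sum of consecutive net charges is below $-C/2$. In either case, every solution must underflow. For finite $C$, a periodic solution exists because the period map is a continuous self-map of $[0,C/2]$. For $C=\infty$ and $S_n<0$, one is given by $b(k)=\max_{i\le k}\sum_{j=i+1}^k\delta(j)$.
\end{proof}

In particular, we recover the classical formula~\cite{SA,Spitzer}
\begin{equation}
\hat p(\gamma,\infty)=\exp\Bigl(-\sum_{n\ge1}\frac{\bg^n}{n}\Pr(S_n\ge0)\Bigr)\,.
\label{eq:spitzer}
\end{equation}

\section{Lower Bounds}
\label{sec:lower}

\subsection{A net charge with many scales}

Let $\lambda=u_*^2+(u_*-1)^2=u_*^{1/\beta}$, which is close to $10$, and let $r_*=1-1/\lambda$. Given $\gamma$, let $J$ be the smallest integer with $\lambda^{-J}\le\gamma$. Each slot independently receives a {\it level} $L\in\{0,\ldots,J\}$ with $\Pr(L\ge j)=\lambda^{-j}$, and an independent fair sign $\xi\in\{-1,1\}$. For a large number $A$, consider the net charges
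\begin{equation}
\delta_0=\xi A^{2L}\,,\qquad \delta_1=\xi A^{2L}+A^{-1}\,,\qquad \delta_2=(\xi+A^{-1})A^{2L}\,.
\label{eq:example}
\end{equation}
Then $\delta_0\le\delta_1\le\delta_2$. The first two are symmetric about their means, and the last two have positive means. As $A\to\infty$, the bias in $\delta_2$ becomes small compared to the leakage from its own level, and large compared to all lower levels. It therefore breaks ties in the flush queue, but not in the leakage queue.

\begin{lemma}
\label{lem:example}
For the net charge $\delta_2$ and fixed $0<\gamma<1$,
\[
\liminf_{A\to\infty}p(\gamma,\infty)\ge\frac{\gamma^\beta}{4u_*}\,,\qquad
\limsup_{A\to\infty}\hat p(\gamma,\infty)\le K\gamma^{1-\beta}\,.
\]
\end{lemma}

\begin{proof}
Let $t_j$ be the first slot with level at least $j$. For $j<J$, let $\mathcal E_j$ be the event that the signs of the level-$j$ slots before $t_{j+1}$ have no positive partial sum.

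The events $\mathcal E_0,\ldots,\mathcal E_{j-1}$ are determined by $t_j$ and the slots before $t_j$. Given this information, the slots of level at least $j$, beginning with $t_j$, have independent fair signs, and each has level exactly $j$ independently with probability $r_*$. The conditional probability $s$ that $\mathcal E_j$ fails is thus the probability that a simple random walk, killed before each step with probability $1-r_*$, reaches $1$. Conditioning on the first step gives $s=r_*(1+s^2)/2$. The only root in $[0,1]$ is $s=1-1/u_*$. So $\mathcal E_j$ has conditional probability $1/u_*$.

Let $\mathcal E_J$ be the event that $\xi(t_J)=-1$ and
\[
\sup_{n\ge t_J}\ \sum_{t_J<k\le n,\ L(k)=J}\bg^{\,k-t_J}\xi(k)<1\,.
\]
The series has independent centered terms, with total variance at most $\gamma\bg^2/(1-\bg^2)\le1/2$. By Kolmogorov's inequality, $\mathcal E_J$ has conditional probability at least $1/4$. Since $\lambda^{1-J}>\gamma$, the event $\mathcal E=\mathcal E_0\cap\dots\cap\mathcal E_J$ satisfies
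\[
\Pr(\mathcal E)\ge u_*^{-J}/4\ge\gamma^\beta/(4u_*)\,.
\]

Let $j(n)$ be the highest level among the first $n$ slots, and set
\[
\tilde D_n=\sum_{k\le n,\ L(k)=j(n)}\bg^{k-1}\xi(k)\,.
\]
Suppose $\mathcal E$ occurs. For $n<t_J$, the signs in this sum begin with $-1$ and have no positive partial sum, and the weights are positive and strictly decreasing. Summation by parts gives $\tilde D_n<0$. For $n\ge t_J$, the event $\mathcal E_J$ keeps $\tilde D_n$ below a negative number. Hence $\sup_n\tilde D_n<0$. Since
\[
\bigl|A^{-2j(n)}D_n-\tilde D_n\bigr|\le2/(A\gamma)\qquad\text{for all }n\,,
\]
all $D_n$ are negative once $A$ is large enough. The first claim follows from Eq.~\eqref{eq:persist} and Fatou's lemma.

For the second claim, let $\sigma_n$ be the sum of the signs of level $j(n)$ among the first $n$ slots. If $A>2n$, then $0<A^{-2j(n)}S_n-\sigma_n<1$, and therefore
\[
\Pr(S_n\ge0)=\Pr(\sigma_n\ge0)=\tfrac12+\tfrac12\Pr(\sigma_n=0)\,.
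\]
We classify outcomes by the highest level $j$ and the number $i\ge1$ of its occurrences. For $j<J$,
\[
\sum_{n\ge i}\frac{\bg^n}n\binom ni\Pr(L=j)^i\Pr(L<j)^{n-i}=\frac{r_j^i}{i}\,,
\qquad r_j=\frac{r_*\,\bg\lambda^{-j}}{\gamma+\bg\lambda^{-j}}\,.
\]
A sum of $i$ fair signs vanishes with probability $\frac1{2\pi}\int_0^{2\pi}\cos^i\theta\,d\theta$. By Eq.~\eqref{eq:Phi},
\[
\sum_{n\ge1}\frac{\bg^n}n\Pr(\sigma_n=0)\ge\sum_{j<J}\Phi(r_j)\ge J\Phi(r_*)-K\ge\kappa\log\frac1\gamma-K\,.
\]
In the second step we used that $\Phi$ is Lipschitz on $[0,r_*]$, that $0\le r_*-r_j\le\gamma\lambda^j$, and that $\sum_{j<J}\gamma\lambda^j\le\lambda/(\lambda-1)$. In the third we used $\Phi(r_*)=\kappa\log\lambda$. Eq.~\eqref{eq:spitzer} and dominated convergence now give $\limsup_A\hat p(\gamma,\infty)\le K\gamma^{(1+\kappa)/2}=K\gamma^{1-\beta}$.
\end{proof}

\subsection{Sharpness in both regimes}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:sym} and~\ref{thm:gen} and Corollary~\ref{cor:finite}]
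Fix $A$ large. By Lemma~\ref{lem:example} and monotonicity, all three net charges in Eq.~\eqref{eq:example} satisfy $p(\gamma,C)\ge\gamma^\beta/K$ for every $C$. For Theorem~\ref{thm:sym}, take $\delta_1$. For Corollary~\ref{cor:finite}, take $\delta=A^{2J}-\delta_0\ge0$. At $C=\E[B^r]=A^{2J}/\gamma$, its dual system has net charge $\delta_0$.

For Theorem~\ref{thm:gen}, take $\delta_2$. Lemma~\ref{lem:example} covers $C=\infty$. By Eq.~\eqref{eq:flush}, $\hat p(\gamma,C/2)\to\hat p(\gamma,\infty)$ as $C\to\infty$. So every sufficiently large finite $C$ gives a leakage-dominated example.

Fix such a $C$. With probability $\epsilon$, replace the net charge by a constant that exceeds all values of $\delta_2$ and is large enough to raise the mean above $\gamma C$. The new queue is capacity-dominated, and $\hat p$ has not increased. Each $\Pr(\tau>n)$ changes by at most $n\epsilon$. These probabilities decay geometrically, uniformly in $\epsilon\le1/2$, because a run of negative net charges of some fixed length forces an underflow from every state. Hence $\E[\tau]$ tends to its original value as $\epsilon\to0$. By Eq.~\eqref{eq:renewal}, so does $p(\gamma,C)$, and a small $\epsilon$ gives the required example.
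\end{proof}

\section{The Frequency of Ties}
\label{sec:ties}

In this section we prove that no random walk has more near-ties than the one in Section~\ref{sec:lower}, up to an additive constant.

\begin{theorem}
\label{thm:ties}
For every i.i.d.\ real sequence $\delta(n)$ and every integer $N\ge1$,
\[
\sum_{n=1}^N\frac1n\Pr\Bigl(|S_n|<\frac nN\,S_n^*\Bigr)\le\kappa\log N+K\,.
\]
\end{theorem}

The theorem needs neither symmetry nor moments. The constant $\kappa$ is optimal, since a smaller one would, by the argument in Section~\ref{sec:upper}, contradict the lower bound in Theorem~\ref{thm:sym}.

The events in the theorem are open subsets of $\RR^n$. By Fatou's lemma, it suffices to prove the bound after adding independent Gaussian noise of arbitrarily small variance to each $\delta(n)$. We therefore assume that $\delta$ has a positive continuous density, and that $N\ge2$. We will sort outcomes into blocks according to the size of the largest term $M_n$, bound the contribution of one block, and then choose the block boundaries so that the errors have a bounded sum.

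\subsection{Reduction to the largest term}

\begin{lemma}
\label{lem:max}
If $\delta$ has a density and $0<\epsilon\le1$, then
\[
\Pr(|S_n|<\epsilon S_n^*)\le\Pr(|S_n|<\sqrt\epsilon\,M_n)+K\epsilon^{1/4}\,.
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon\le6^{-8}$. Condition on the index and the value of the term of largest modulus, and let $M_n=m$. The other terms are then i.i.d.\ and bounded by $m$. Let $\mu$ be their common mean, $s$ the standard deviation of their sum, and $Z$ the largest modulus of their centered partial sums. We have
\[
S_n^*\le m+(n-1)|\mu|+Z\,,\qquad (n-1)|\mu|\le|S_n|+m+Z\,.
\]
Thus $|S_n|<\epsilon S_n^*$ implies $|S_n|<3\epsilon(m+Z)$. By Kolmogorov's inequality, $Z\le\epsilon^{-1/8}s$ outside an event of probability at most $\epsilon^{1/4}$, which we discard.

If $s\le\epsilon^{-1/4}m$, we obtain $|S_n|<6\epsilon^{5/8}m\le\sqrt\epsilon\,m$. Otherwise we obtain $|S_n|<6\epsilon^{7/8}s$. By the Berry--Esseen theorem~\cite{Feller}, the distribution function of the sum of the other terms is within $Km/s$ of the normal one with the same mean and variance. So this event has probability at most $K(\epsilon^{7/8}+m/s)\le K\epsilon^{1/4}$.
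\end{proof}

\subsection{One block of scales}

For $x\in\RR$, define
\[
P(x)=\Pr(|\delta|>e^x)\,,\qquad G(x)=\E\bigl[\min\{|\delta|e^{-x},1\}\bigr]\,,
\]
and
\[
w=-\log P\,,\qquad g=-\log G\,,\qquad h=w-g\ge0\,,\qquad \rho=1-P/G=1-e^{-h}\,.
\]
The functions $w$ and $g$ increase continuously and strictly from $0$ to $\infty$. Since $G'=P-G$, we have $g'=\rho$. The number $\rho(x)\in(0,1)$ measures the influence of net charges smaller than $e^x$ on the scale $e^x$.

Let $\omega=3\,\Lambda*\Lambda$, where $\Lambda(y)=[1-2|y|]^+$. Then $\omega\ge0$, $\omega(0)=1$, and $\omega(y)=0$ for $|y|\ge1$. The Fourier transform of $\omega$ is nonnegative, so $\omega(y)=\E[e^{iTy}]$ for a random variable $T$, with $\E[T^2]=3\int(\Lambda')^2=12$. In particular,
\begin{equation}
\E|T|\le4\,,\qquad 1\le\omega(y)+4|y|\,.
\label{eq:kernel}
\end{equation}
For $|y|\ge1$, the variable $Ty$ is uniform modulo $2\pi$, because its Fourier coefficients $\omega(ky)$ vanish for all integers $k\ne0$.

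A {\it block} is an interval $I=(x,x']$. Its {\it cost} is
\[
\Gamma(I)=\sum_{n\ge1}\frac1n\,\E\bigl[\omega(S_ne^{-x});\ \log M_n\in I\bigr]\,.
\]

\begin{lemma}
\label{lem:block}
Let $I=(x,x']$ and $\Delta=w(x')-w(x)$. Then
\begin{enumerate}
\item $\Gamma(I)\le2$.
\item $\Gamma(I)\le\kappa\Delta+16\rho(x)$.
\item $\Gamma(I)\le\Delta\,(\Delta+16\rho(x))$, if $\rho(x)\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may take $x=0$. Set $r=1-e^{-\Delta}$ and
\[
\psi(t)=\frac{\E[1-e^{it\delta};\,|\delta|\le1]}{P(0)}\,,\qquad
\chi(t)=\E\bigl[e^{it\delta}\,\big|\,\log|\delta|\in I\bigr]\,.
\]
The functions $\phi_y(t)=\E[e^{it\delta};\,|\delta|\le e^y]$ satisfy $\E[e^{itS_n};\,M_n\le e^y]=\phi_y(t)^n$ and $|\phi_y|\le1-P(y)<1$. Moreover,
\[
1-\phi_0=P(0)(1+\psi)\,,\qquad 1-\phi_{x'}=P(0)(1+\psi-r\chi)\,.
\]
Summing the logarithmic series and taking real parts gives
\[
\Gamma(I)=\E[\log R(T)]\,,\qquad R=\frac{|1+\psi|}{|1+\psi-r\chi|}\,.
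\]
Let $a=1-r\,{\rm Re}\,\chi\in(0,2)$. We claim that
\begin{equation}
aR\le\min\{3,\ 1+2r|\psi|\}\,.
\label{eq:aR}
\end{equation}
Since ${\rm Re}\,\psi\ge0$, we have $|1+\psi|\ge1$ and $|1+\psi-r\chi|\ge a$. Hence $R\le1+1/a$, which gives $aR\le3$. Also $aR\le1+|\psi|$, which settles the case $r\ge1/2$. If $r<1/2$, then $1/R=|1-r\chi/(1+\psi)|\ge1/2$, and
\[
a\le|1-r\chi|\le\frac1R+\Bigl|\frac{r\chi\psi}{1+\psi}\Bigr|\le\frac1R+r|\psi|\,.
\]
Multiplying by $R\le2$ completes the proof of Eq.~\eqref{eq:aR}.

By Jensen's inequality, $-\log a(t)\le\E\bigl[-\log(1-r\cos t\delta)\,\big|\,\log|\delta|\in I\bigr]$. Here $|\delta|>1$, so $T\delta$ is uniform modulo $2\pi$ for each value of $\delta$. Therefore $\E[-\log a(T)]\le\Phi(r)$. With Eqs.~\eqref{eq:Phi-bound} and~\eqref{eq:aR}, this gives $\Gamma(I)\le\log6<2$. That proves the first claim, and also the second if $\rho(0)>1/2$.

If $\rho(0)\le1/2$, Eq.~\eqref{eq:kernel} gives
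\[
\E|\psi(T)|\le\frac{4\,\E[|\delta|;\,|\delta|\le1]}{P(0)}=\frac{4\rho(0)}{1-\rho(0)}\le8\rho(0)\,.
\]
Thus $\Gamma(I)\le\Phi(r)+16r\rho(0)$. The remaining claims follow from Eq.~\eqref{eq:Phi-bound} and $r\le\min\{1,\Delta\}$.
\end{proof}

\subsection{Choosing the blocks}

The main terms $\kappa\Delta$ in Lemma~\ref{lem:block} telescope, but each block boundary adds an error $16\rho(x)$. The first and third parts of the lemma leave room to spare when $\Delta$ is large, and when both $\Delta$ and $\rho$ are small. We place the boundaries so that this room pays for the errors.

\begin{lemma}
\label{lem:partition}
There is an interval $(x_-,x_+]$ with $w(x_-)\le1$ and $w(x_+)\ge\log N$, and a finite partition of it into blocks, such that
\begin{equation}
x'-x\le\tfrac14\bigl(\log N-w(x')\bigr)+K
\label{eq:width}
\end{equation}
for each block $(x,x']$, and the total cost is at most $\kappa\log N+K$.
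\end{lemma}

\begin{proof}
Set $\eta=10^{-3}$, $W=144$, and $\ell=W/\eta+2$. Since $\kappa>1/8$, we have $\kappa W\ge18$ and $\kappa\ge83\eta$.

{\it Cells.} Let $v=(w+g)/2=w-h/2$. Define $y_j$ by $v(y_j)=j\eta$ for $j\ge1$, and let $j^*$ be the first index with $w(y_{j^*})\ge\log N$. Put $x_-=y_1$ and $x_+=y_{j^*}$. Then $w(x_-)\le2\eta$, so $j^*\ge2$, and
\begin{equation}
v(x_+)\le w(y_{j^*-1})+\eta\le\log N+\eta\,.
\label{eq:vend}
\end{equation}
For $1\le j<j^*$, call $(y_j,y_{j+1}]$ a {\it cell}. Call the cell {\it long} if its length is at least
\[
Y_j=1+\frac{\log N-w(y_j)}{4\ell}\ \ge\ 1\,.
\]
Across a cell, $w$ and $g$ each increase by at most $2\eta$. So $h$, and hence $\rho$, varies by at most $2\eta$. In a long cell, $\rho=g'$ is at most $2\eta$ at some point. Therefore
\begin{equation}
\rho\le4\eta\quad\text{and}\quad h\le2\rho\qquad\text{on the closure of a long cell.}
\label{eq:long}
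\end{equation}

{\it Cut points.} We claim that each long cell has a point $z_j\in[y_{j+1}-Y_j,\,y_{j+1}]$ with
\begin{equation}
\rho(z_j)\le\eta\bigl(w(z_j)-w(y_j)\bigr)+\epsilon_j\,,\qquad
\epsilon_j=\frac{\eta}{e^{\eta Y_j/4}-1}\,.
\label{eq:cut}
\end{equation}
Let $H(x)=g(x)-w(y_j)$. By Eq.~\eqref{eq:long}, $|H(x)|\le w(x)-w(y_j)+2\rho(x)<1$ on the cell. If the claim fails, then $\eta|H|+\epsilon_j<(1+2\eta)\rho\le2H'$ on an interval of length $Y_j$. Integrating gives the contradiction
\[
\frac{Y_j}2<\int_{-1}^1\frac{ds}{\eta|s|+\epsilon_j}=\frac2\eta\log\Bigl(1+\frac\eta{\epsilon_j}\Bigr)=\frac{Y_j}2\,.
\]
For a long cell we have $j\eta\le w(y_j)<\log N$ and, by Eq.~\eqref{eq:long}, $w(y_j)\le j\eta+4\eta$. Hence $Y_j\ge\max\{1,(\log N-j\eta)/(4\ell)\}$. Comparison with a geometric series shows that
\begin{equation}
\sum_{j\text{ long}}\epsilon_j\le K\,.
\label{eq:eps}
\end{equation}

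{\it Blocks.} For each long cell, divide $(y_j,z_j]$ into finitely many {\it quiet} blocks of length at most $1$. The rest of $(x_-,x_+]$ consists of gaps, possibly empty. A gap runs from $x_-$ or a cut point to the left end of the next long cell, or to $x_+$ if there is none. Divide each gap, from left to right, into {\it full} blocks, across which $v$ increases by exactly $W$, and one {\it final} block, across which $v$ increases by less than $W$. A final block may be empty.

Quiet blocks satisfy Eq.~\eqref{eq:width}, because $w(x')\le\log N+2\eta$. Any other block $(x,x']$ meets at most $\ell$ cells. If it meets cell $j$, the intersection has length at most $Y_j$, and $w(x')-w(y_j)\le2(W+\eta)$. Hence
\[
x'-x\le\ell+\tfrac14\bigl(\log N-w(x')+2W+2\eta\bigr)\,,
\]
which is Eq.~\eqref{eq:width}.

{\it Costs.} We use the potential $U=\kappa v-16\rho$. By the first part of Lemma~\ref{lem:block}, a full block $(x,x']$ costs at most $2\le\kappa W-16\le U(x')-U(x)$.

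Next consider a final block $(x,y_j]$ together with the quiet blocks in $(y_j,z_j]$, and let $d=w(z_j)-w(y_j)$. Each quiet block has $\Delta\le2\eta$. By Eq.~\eqref{eq:long} and the third part of Lemma~\ref{lem:block}, the quiet blocks cost at most $66\eta d$ in total. Applying the second part to the final block, we bound the combined cost by
\begin{align*}
\kappa\bigl(w(z_j)-w(x)\bigr)+16\rho(x)-(\kappa-66\eta)d
&\le\kappa\bigl(v(z_j)-v(x)\bigr)+\rho(z_j)+16\rho(x)-17\eta d\\
&=U(z_j)-U(x)+17\bigl(\rho(z_j)-\eta d\bigr)\\
&\le U(z_j)-U(x)+17\epsilon_j\,.
\end{align*}
The first line uses $w(x)\ge v(x)$ and $w(z_j)\le v(z_j)+\rho(z_j)$, and the last uses Eq.~\eqref{eq:cut}.

The final block of the last gap costs at most $2$. All other bounds telescope, so the total cost is at most $\kappa v(x_+)+18+17\sum\epsilon_j$. Eqs.~\eqref{eq:vend} and~\eqref{eq:eps} complete the proof.
\end{proof}

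\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Take the partition of Lemma~\ref{lem:partition}. Suppose that $|S_n|<\sqrt{n/N}\,M_n$ and that $\log M_n$ lies in the block $(x,x']$. By Eqs.~\eqref{eq:kernel} and~\eqref{eq:width},
\[
1\le\omega(S_ne^{-x})+4\sqrt{n/N}\,e^{x'-x}
\le\omega(S_ne^{-x})+K\sqrt{n/N}\,\bigl(NP(\log M_n)\bigr)^{1/4}\,.
\]
The variable $P(\log M_n)$ is the minimum of $n$ independent uniform variables on $[0,1]$, and has mean $1/(n+1)$. So the last term has expectation at most $K(n/N)^{1/4}$. The outcomes outside all blocks contribute
\[
\sum_{n\ge1}\frac1n\Pr(\log M_n\le x_-)=w(x_-)\le1\,,\qquad
\sum_{n\le N}\frac1n\Pr(\log M_n>x_+)\le NP(x_+)\le1\,.
\]
Using Lemma~\ref{lem:max} with $\epsilon=n/N$, and $\omega\ge0$, we bound the sum in the theorem by
\[
\sum_I\Gamma(I)+2+K\sum_{n\le N}\frac1n\Bigl(\frac nN\Bigr)^{1/4}\le\kappa\log N+K\,.\qedhere
\]
\end{proof}

\section{Upper Bounds}
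\label{sec:upper}

Since $\hat p\ge\gamma$, all upper bounds in this section are trivial for $\gamma>1/3$. For $\gamma\le1/3$, set
\[
N=\lfloor1/(3\gamma)\rfloor\,,\qquad
\Sigma=\sum_{n\le N}\frac1n\Pr\bigl(|S_n|<3\gamma nS_n^*\bigr)\,.
\]
As $3\gamma\le1/N$, Theorem~\ref{thm:ties} gives $e^\Sigma\le K\gamma^{-\kappa}$.

\subsection{General and symmetric net charge}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gen}]
By Lemmas~\ref{lem:cycle} and~\ref{lem:balance},
\[
p(\gamma,C)\le e^{\Sigma}\exp\Bigl(-\sum_{n\le N}\frac{1-c_n(0,C/2)}n\Bigr)\le e^{\Sigma+3}\,\hat p(\gamma,C/2)\,.
\]
The last step uses $\sum_{n>N}\bg^n/n\le1/((N+1)\gamma)\le3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sym}]
By monotonicity, we may assume $\E[\delta]=0$. Changing the sign of all net charges preserves their distribution and $S_n^*$. So Lemma~\ref{lem:balance} gives
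\[
1-c_n(\gamma,\infty)\ge\Pr(S_n\ge3\gamma nS_n^*)\ge\tfrac12\Pr(|S_n|\ge3\gamma nS_n^*)\,.
\]
By Lemma~\ref{lem:cycle} and $\sum_{n\le N}1/n\ge\log(N+1)$,
\begin{equation}
p(\gamma,\infty)\le(N+1)^{-1/2}e^{\Sigma/2}\le\sqrt{3\gamma}\;e^{\Sigma/2}\,.
\label{eq:sym}
\end{equation}
The right side is at most $K\gamma^{(1-\kappa)/2}=K\gamma^\beta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:finite}]
Suppose that the queue of capacity $C$, started empty, underflows in slot $n$. Form the sums $D_i$ from the reversed sequence $\delta(n),\ldots,\delta(1)$. Let $n-m$ be the last slot before $n$ in which the store is full, with $m=n$ if there is none. Then $D_i+\bg^iB(n-i)<0$ for $1\le i\le m$. In particular, $D_1,\ldots,D_t$ are negative, where $t$ is the stopping time
\[
t=\min\bigl\{n,\ \inf\{i:D_i+\bg^iC<0\}\bigr\}\,.
\]
Given the net charges up to $t$, the remaining sums $D_{t+1},\ldots,D_n$ are all negative with probability at least $\Pr(\sup_iD_i\le C)$. Hence
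\[
q_n(\gamma,\infty)=\Pr(D_1,\ldots,D_n<0)\ge q_n(\gamma,C)\,\Pr\bigl(\sup\nolimits_iD_i\le C\bigr)\,.
\]
Each remainder $B^r-D_i$ is independent of the first $i$ terms, and is nonnegative with probability at least $1/2$. Stopping at the first passage above $C$ gives $\Pr(\sup_iD_i>C)\le2\Pr(B^r>C)$. The underflow bound follows from Theorem~\ref{thm:sym} as $n\to\infty$.

This argument used only symmetry and a nonnegative mean. It therefore applies to the dual system, whose net charge has mean $\gamma C-\E[\delta]\ge0$ and whose reference system is $C-B^r$. This gives the overflow bound.
\end{proof}

\subsection{Unimodal net charge}

A shape condition that rules out ties restores the classical exponent.

\begin{corollary}
Let $0<\gamma<1$. If $\delta$ has a unimodal density that is symmetric about a nonnegative mean, then $p(\gamma,\infty)\le K\sqrt\gamma$. If $\delta$ is standard normal, then $p(\gamma,\infty)\ge\sqrt{\gamma/8}$.
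\end{corollary}

\begin{proof}
We may assume $\E[\delta]=0$. By Khinchine's representation~\cite{Feller}, $\delta(k)$ is uniform on $[-V_k,V_k]$ for a random $V_k>0$. Given the $V_k$, the density of $S_n$ is at most $1/(2\max_{k\le n}V_k)$, and $M_n\le\max_{k\le n}V_k$. Thus $\Pr(|S_n|<\sqrt\epsilon\,M_n)\le\sqrt\epsilon$. Lemma~\ref{lem:max} gives $\Sigma\le K$, and Eq.~\eqref{eq:sym} gives the first claim.

For a standard normal net charge, let $B$ be the stored energy in the steady state. The mean unmet demand per slot equals the mean leakage, which is
\[
\gamma\E[B]\ge\gamma\E\bigl[[B^r]^+\bigr]=\frac{\gamma}{\sqrt{2\pi(1-\bg^2)}}\ge\sqrt{\frac{\gamma}{4\pi}}\,.
\]
Given an underflow, the mean unmet demand is at most $\sup_{x\ge0}\E[\delta-x\mid\delta>x]=\sqrt{2/\pi}$. Dividing gives the second claim.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For i.i.d.\ net charge of finite mean, we found the exact order of two distribution-free bounds for the leakage queue. With a symmetric net charge of nonnegative mean and infinite capacity, the worst underflow probability has order $\gamma^{\beta}$. With a general net charge and any capacity, the comparison with a randomly flushed conventional queue of half the capacity loses a factor of order $\gamma^{-\kappa}$ in the worst case. Both exponents come from one extremal problem, namely how often a random walk can nearly cancel, and both are attained by nesting simple random walks on separated scales.

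Several questions remain. One is to obtain constants small enough for sizing a store. Another is to find the worst case when the dynamic range of the net charge is limited. Finally, Lemma~\ref{lem:cycle} and Theorem~\ref{thm:ties} rely on independence, and we do not know what replaces them for correlated supply.

\end{document}
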